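# Limits of DES-LOC: Sharp Mean-Square Step-Size Thresholds for Randomly Desynced Momentum on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

DES-LOC saves communication by averaging parameters and momentum at separate rates. Its analysis triggers the two averages by coin flips with probabilities $p_x$ and $p_u$, and suggests that more momentum averaging permits larger steps. We determine how large the step can actually be. Consider SGD with momentum $\beta=1-\gamma$, independent coins with $p_x,p_u\le 1/2$, and heterogeneous $L$-smooth convex quadratics. The largest constant step size that is mean-square stable on every instance has order
$$\frac{1}{\gamma L}\min\Big\{1,\ (\gamma+p_x+p_u)^2\Big(1+\frac{2\gamma}{p_u}\Big)\Big\}.$$
The formula is asymptotically exact when the second entry of the minimum tends to zero and $\gamma\ll p_x+p_u$. It shows that averaging momentum once per half-life is, within a constant factor, the **worst** choice for stability. We also find the optimally tuned worst-case convergence time at condition number $\kappa$ and fixed nonzero heterogeneity. With equal probabilities it can be $\Theta(\kappa^{7/8})$, where leaving momentum local gives $\Theta(\sqrt\kappa)$ with less communication.

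## 1 Introduction

Local SGD [1] reduces the cost of Distributed Data Parallel (DDP) training by averaging models only occasionally. With a stateful optimizer, one must also decide what to do with its states. Yu et al. [2] and Cheng and Glasgow [3] average them together with the parameters. DES-LOC, due to Iacob et al. [4], gives each state its own period.

For SGD with momentum (SGDM), Theorem 1 of [4] models the two periods by probabilities $p_x=1/K_x$ and $p_u=1/K_u$. It proves non-convex convergence for step sizes up to
$$\eta_0=\frac1{4L}\min\Big\{1-\beta,\ \frac{1}{6\sqrt{\psi\max(1,B^2-1)}}\Big\},\qquad \psi=\frac{4(1-p_x)}{p_x^2}\cdot\frac{(1-\beta)(1-p_u)}{1-(1-p_u)\beta},\tag{1}$$
where $B$ measures heterogeneity. Since $\psi$ falls as $p_u$ grows, that paper concludes that momentum averaging supports larger steps. It advises syncing parameters frequently and tying the period of each state to its half-life. The follow-up MT-DAO [5] extends this analysis to several momenta.

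Condition (1) is only sufficient, so its dependence on $p_u$ may come from the proof. We therefore ask:

> *How large can the step size of DES-LOC be, and does averaging momentum raise that limit or lower it?*

We answer this for the probabilistic algorithm analyzed in [4], with constant hyperparameters and $p_x,p_u\le1/2$, on convex quadratics. We use the same criterion, the expected squared gradient norm. Constants may depend on a fixed $B>1$.

> **Contributions:**
> 1. **The step-size limit.** We prove matching sufficient and necessary conditions for all $\beta,p_x,p_u$ in this range (Theorem 1). We obtain the exact constant when the threshold is small and momentum decays slowly relative to the total sync rate (Theorem 2).
> 2. **The half-life rule.** Syncing momentum once per half-life minimizes the limit, within a constant factor. If both periods equal the half-life, $\eta_0$ cannot be improved by more than a constant, even in one dimension (Corollary 3).
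> 3. **The tuned convergence time.** We determine it for every pair of periods, up to constants (Theorem 4). Local momentum keeps the full heavy-ball acceleration up to $K_x=\sqrt\kappa$. Averaging it can cost a factor $\kappa^{3/8}$.

## 2 Desynced Momentum on Quadratics

Worker $m\in\{1,\dots,M\}$ has loss $f_m(x)=\frac12\langle x,A_mx\rangle$ on $\mathbb R^d$, and $f=\frac1M\sum_m f_m$. Its momentum follows $u_t=\beta u_{t-1}+(1-\beta)g_t$ with $\beta\in[0,1)$. We write $\gamma=1-\beta$. The half-life of the momentum is $\tau_{0.5}=\ln(1/2)/\ln\beta$.

### 2.1 The Probabilistic DES-LOC-SGDM Algorithm

Stack the workers' vectors in $(\mathbb R^d)^M$, with the inner product averaged over workers. Let $P$ replace every worker's vector by the mean, and let $Q=I-P$. Both are orthogonal projections. Set
$$v_t=-\eta u_{t-1},\qquad H=\eta\gamma\,\mathrm{diag}(A_1,\dots,A_M),\qquad a=\eta\gamma L .$$
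With exact gradients, Algorithm 4 of [4] reads
$$v_{t+1}=(I-\xi^u_tQ)(\beta v_t-Hx_t),\qquad x_{t+1}=(I-\xi^x_tQ)(x_t+v_{t+1}).\tag{2}$$
The coins $\xi_t^x\sim\mathrm{Ber}(p_x)$ and $\xi^u_t\sim\mathrm{Ber}(p_u)$ are all independent. Workers start from a common point with $v_0=0$. Throughout, $p_x\in(0,\frac12]$ and $p_u\in[0,\frac12]$.

If the losses have linear terms or the gradients have additive noise, the difference of two runs with shared randomness still obeys (2). Our rates then describe how fast the initialization is forgotten.

> **Toy Example.** Take $f_1=0$, $f_2=\frac L2x^2$ and $p_x=p_u=\gamma=1/K$. A unit displacement makes worker 2 oscillate with velocity of order $\sqrt a$. A momentum sync hands half of this velocity to worker 1. That worker has no restoring force, so it coasts a distance of order $K\sqrt a$. A parameter sync then hands half of this displacement back. The loop should amplify once $aK^2$ is large. Appendix B replaces this intuition with a proof.

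## 3 Step-Size Limits for DES-LOC

Write $A=\frac1M\sum_mA_m$ and $\kappa=L/\mu$.

**Assumption 1 (Convexity and smoothness).** $0\preceq A_m\preceq LI$ for every $m$, and $A\succeq\mu I\succ0$.

**Assumption 2 (Bounded heterogeneity).** $\frac1M\sum_m\|A_mx\|^2\le B^2\|Ax\|^2$ for every $x$.

These instances satisfy the three assumptions of [4, Theorem 1] with $\sigma=G=0$. The matrices need not commute. They may be singular, so a worker may be unable to solve the problem alone. Assumption 1 implies Assumption 2 for some finite $B$.

Let $\bar x_t$ be the mean of the workers' parameters, and define
$$\varrho=\sup_{x_0}\ \limsup_{t\to\infty}\big(\mathbb E\|\nabla f(\bar x_t)\|^2\big)^{1/(2t)} .$$
An instance *converges* if $\varrho<1$ and *diverges* if $\varrho>1$. The *convergence time* $\mathcal T$ is the supremum of $1/(1-\varrho)$ over all $M$, $d$ and instances with the given $L,\mu,B$. It is infinite if some instance does not converge. Finally, put
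$$\nu=\gamma+p_x+p_u,\qquad a_\circ=\nu^2\Big(1+\frac{2\gamma}{p_u}\Big),\qquad \eta_\star=\frac{\min\{1,a_\circ\}}{\gamma L},\tag{3}$$
with $a_\circ=\infty$ when $p_u=0$.

**Theorem 1.** *There is an absolute constant $c>0$, and for each $B>1$ a constant $C_B$, such that the following hold under Assumptions 1 and 2 with $\kappa\ge8$.*

*(a) If $\eta\le c\,\eta_\star$, every instance converges, and*
$$\mathcal T\le 80\Big(\frac1\gamma+\frac1{\eta\mu}+B^2K_x\Big).$$

*(b) If $\eta\ge C_B\,\eta_\star$, some one-dimensional instance diverges.*

*(c) For every $\eta>0$, we have $\mathcal T\ge\max\{1/\gamma,\ 1/(2\eta\mu),\ K_x\}$.*

Thus both the stable range and the rate inside it are determined up to constants. In case (b), $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2$ is unbounded. No analysis under the assumptions of [4] can admit such a step size.

The expression $a_\circ$ also has the right constant. Let $\eta_{\rm crit}$ be the infimum of the step sizes at which some instance satisfying Assumption 1, with any $\mu$ and $B$, fails to converge.

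**Theorem 2.** *Along any sequence of $(\beta,p_x,p_u)$ with $a_\circ\to0$, we have $\liminf\eta_{\rm crit}/\eta_\star\ge1$. If also $\gamma/\nu\to0$, then*
$$\eta_{\rm crit}=(1+o(1))\,\frac{(\gamma+p_x+p_u)^2\,(p_u+2\gamma)}{\gamma\,p_u\,L}.$$

For comparison, DDP is stable exactly when $\eta<2(1+\beta)/(\gamma L)$. With $p_u=0$, DES-LOC keeps a constant fraction of this range, however rarely the parameters are averaged. Momentum averaging can shrink the range by a factor of order $\nu^{-2}$.

This instability cannot be seen from the expected iterate, which converges throughout the DDP range (Appendix A, Step 2). It also depends on more than the mean time between syncs. Appendix B, Step 6 gives an instance on which (2) diverges while periodic averaging with the same $K_x,K_u$ converges. At these step sizes the two schedules, which [4] treats as statistically equivalent, cannot be exchanged.

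## 4 Consequences for Choosing Sync Periods

In this section $B>1$ is fixed and $\kappa\ge8$.

### 4.1 One Momentum Sync per Half-Life Nearly Minimizes the Stable Step

**Corollary 3.** *Let $\beta\ge3/4$.*

*(i) For each $p_x$, the value of $\eta_\star$ at $K_u=\tau_{0.5}$ is at most $27$ times its infimum over $p_u$.*

*(ii) If $K_x=K_u=\tau_{0.5}$, some instance diverges at step size $O_B(\eta_0)$.*

*(iii) If $K_x\le K_u\le\tau_{0.5}$, every step size has $\mathcal T=\Omega_B(K_x\sqrt\kappa)$.*

By (iii), such a configuration needs $\Omega_B(\sqrt\kappa)$ parameter syncs for each constant-factor reduction of the worst-case error. Tuned heavy ball under DDP needs the same number [6].

For $\gamma\ll p_x\ll1$ and $K_u=\tau_{0.5}$, Theorem 2 gives the exact limit $\eta_{\rm crit}\sim(1+2\ln2)\,p_x^2/(\gamma L)$.

> **Takeaway:** On this class, syncing momentum at least once per half-life, and parameters at least as often, saves at most a constant factor in worst-case communication over tuned DDP.

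### 4.2 Averaging Momentum Can Cost a Factor $\kappa^{3/8}$

Let $\mathcal T^\star=\inf_{\eta,\beta}\mathcal T$ and $K=\min\{K_x,K_u\}$.

**Theorem 4.** *For all $K_x\in[2,\infty)$ and $K_u\in[2,\infty]$,*
$$\mathcal T^\star=\Theta_B\Big(K_x+\sqrt\kappa+\min\Big\{K\sqrt\kappa,\ \frac{\kappa K^2}{K_u},\ \frac{\kappa}{K_u^{1/3}}\Big\}\Big).$$

The table compares the ratio $K_u=3K_x$ used in [4] with local momentum. Entries are orders of $\mathcal T^\star$.

| $K_x$ | $2$ | $\kappa^{1/4}$ | $\kappa^{3/8}$ | $\kappa^{1/2}$ | $\kappa^{3/4}$ |
|---|---|---|---|---|---|
| $K_u=3K_x$ | $\kappa^{1/2}$ | $\kappa^{3/4}$ | $\kappa^{7/8}$ | $\kappa^{5/6}$ | $\kappa^{3/4}$ |
| $K_u=\infty$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{3/4}$ |

Suppose $K_x\to\infty$ with $K_x\le\min\{\sqrt\kappa,K_u\}$. Then $\mathcal T^\star=O(\sqrt\kappa)$ holds exactly when $K_u=\Omega(K_x^2\sqrt\kappa)$. By Theorem 1(c), any tuning that achieves this time has half-life $O(\sqrt\kappa)$.

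> **Takeaway:** To keep acceleration in this regime, momentum syncs must be $\Omega(K_x^2)$ half-lives apart on average.

## 5 Related Work and Limitations

**Local stateful optimizers.** The closest results are the sufficient conditions of DES-LOC [4] and MT-DAO [5]. For one standard momentum with $\beta\ge1/2$, both require $\eta=O(\gamma/L)$. This rules out acceleration, because Theorem 1(c) then gives $\mathcal T=\Omega(\kappa/\gamma)$. MT-DAO also illustrates instability at large $\beta$ on a scalar quadratic. We know of no earlier necessary condition in terms of $(p_x,p_u)$.

**Lower bounds and stability.** Lower bounds for Local SGD [7, 8, 9] measure the error caused by client drift, without momentum. Zaccone et al. [10] show that momentum does not remove the effect of heterogeneity under cyclic participation. Khaled et al. [11] analyze outer momentum, and Agarwala [12] analyzes inner and outer momentum together. Sharma et al. [13] study how noise in the pseudo-gradients destabilizes outer momentum. In our setting the gradients are exact and only the sync times are random.

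**Techniques.** Writing a random linear system as its mean plus multiplicative noise, and testing a matrix of squared gains, is the mean-square small-gain method of Lu and Skelton [14] and Elia [15]. Wang and Elia [16] use it to exhibit instability in consensus over unreliable links. Lemma 5 is a matrix form of the classical variance formula for a second-order autoregression. The new step is to bound all four gains of DES-LOC uniformly over the Hessians, and to give one family of instances that meets all four bounds at once.

**Limitations.** First, the upper bounds are for quadratics. Only the divergence results carry over to the larger non-convex class of [4], and they do not contradict its Theorem 1. Second, stability is in mean square, and we make no claim about almost-sure divergence. Third, we treat independent coins, constant hyperparameters and one momentum. We do not determine thresholds for periodic schedules, clipping or Adam. Finally, the constants degrade as $B\to1$, so the results do not dispute the IID experiments of [4].

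## 6 Conclusion

On heterogeneous convex quadratics, formula (3) gives the mean-square step-size limit of probabilistic DES-LOC-SGDM. The published step size has the optimal order when both periods equal the half-life. Its suggestion that momentum averaging can only help does not hold for the true limit. In this model, leaving momentum local achieves the best tuned worst-case time, up to constants, at every parameter period. Thresholds for several momenta and for almost-sure convergence remain open.

# Appendix

We use the notation
$$q_i=1-p_i,\qquad \bar p=\gamma+p_u,\qquad \theta=\frac1{q_xq_u}\in[1,4],\qquad s=1-q_xq_u\beta\in[\nu/3,\nu].$$
Note that $1-q_u^2\beta^2\ge\bar p/2$. As $\nu\to0$, we have $\theta\to1$, $s\sim\nu$ and $1-q_u^2\beta^2\sim2\bar p$. The letter $C$ denotes absolute constants. The lemmas are proved in Appendix D.

## A Convergence Analysis (Theorem 1(a) and the First Part of Theorem 2)

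**Step 1 (mean dynamics plus noise).** Let $X=I-p_xQ$ and $U=I-p_uQ$. Define the disagreements just before each possible average, and the corresponding noises:
$$w_{t+1}=Q(\beta v_t-Hx_t),\qquad \zeta^u_{t+1}=(p_u-\xi^u_t)w_{t+1},$$
$$e_{t+1}=Q(x_t+v_{t+1}),\qquad \zeta^x_{t+1}=(p_x-\xi^x_t)e_{t+1}.$$
Then (2) becomes
$$v_{t+1}=U(\beta v_t-Hx_t)+\zeta^u_{t+1},\qquad x_{t+1}=X(x_t+v_{t+1})+\zeta^x_{t+1}.\tag{4}$$
The sequence $\zeta_1^u,\zeta_1^x,\zeta_2^u,\dots$ consists of martingale differences in $\operatorname{ran}Q$, with
$$\mathbb E\|\zeta^x_t\|^2=p_xq_x\,\mathbb E\|e_t\|^2,\qquad \mathbb E\|\zeta^u_t\|^2=p_uq_u\,\mathbb E\|w_t\|^2 .$$

**Step 2 (a symmetric recurrence).** Without noise, $v_t=X^{-1}x_t-x_{t-1}$, and we use this identity at $t=0$ to define $x_{-1}$. Substituting into (4) gives
$$\mathsf Ex_{t+1}-\mathsf Fx_t+\beta x_{t-1}=0,\qquad \mathsf E=(UX)^{-1},\quad \mathsf F=U^{-1}+\beta X^{-1}-H.\tag{5}$$
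Both coefficients are symmetric. For a weight $\rho>0$, the matrices in Lemma 5 are
$$\mathsf S_\pm=\rho^{-1}(\rho U^{-1}\mp\beta I)(\rho X^{-1}\mp I)\pm H,\qquad \mathsf D=\rho\mathsf E-(\beta/\rho)I.$$
On $\operatorname{ran}Q$, the operators $\mathsf S_\pm\mp H$ and $\mathsf D$ act as the scalars
$$k_\pm=\rho^{-1}(\rho/q_u\mp\beta)(\rho/q_x\mp1),\qquad D_Q=\theta(\rho^2-q_xq_u\beta)/\rho .$$
At $\rho=1$ we have $\mathsf S_+=k_+Q+H\succ0$ by Lemma 6, $\mathsf S_-\succeq(2+2\beta-a)I$ and $\mathsf D\succeq\gamma I$. Lemma 5 therefore gives $\mathbb Ex_t\to0$ whenever $a<2(1+\beta)$.

**Step 3 (four gains).** Start (4) at rest and inject a single noise $\zeta^j_0=n$, where $j\in\{x,u\}$ and $n\in\operatorname{ran}Q$ is a unit vector. Define
$$g_{xj}(n)=\sum_{t\ge0}\rho^{-2t}\|e_t\|^2,\qquad g_{uj}(n)=\sum_{t\ge0}\rho^{-2t}\|w_t\|^2 .$$
For $j=x$ we have $(x_0,x_{-1})=(n,n/q_x)$. For $j=u$ we have $(x_0,x_{-1})=(q_xn,0)$. The only nonzero term at $t=0$ is $e_0=n$, for $j=u$.

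For $t\ge1$, we have $e_t=Qy_t$ with $y_t=x_t/q_x$. Likewise $w_t=Qy_t$ with $y_t=(x_t/q_x-x_{t-1})/q_u$. In each case $(y_t)_{t\ge0}$ solves (5), with the initial data below. The last column is the gain when $H=0$, valid for $\rho>\max\{q_x,q_u\beta\}$.

| gain | $y_0$ | $\mathsf Ey_1$ | value $g^0_{ij}$ at $H=0$ |
|---|---|---|---|
| $g_{xx}$ | $n/q_x$ | $\theta n-Hn/q_x$ | $1/(\rho^2-q_x^2)$ |
| $g_{uu}$ | $n/q_u$ | $\beta\theta n-Hn/q_u$ | $\beta^2/(\rho^2-q_u^2\beta^2)$ |
| $g_{ux}$ | $0$ | $-\theta Hn$ | $0$ |
| $g_{xu}$ | $n$ | $(1/q_u+\beta/q_x)n-Hn$ | $\dfrac{\rho^4(\rho^2+q_xq_u\beta)}{(\rho^2-q_x^2)(\rho^2-q_u^2\beta^2)(\rho^2-q_xq_u\beta)}$ |

To obtain the last column, sum the squares of the responses at $H=0$. In order, these are $q_x^{t-1}n$, $\ \beta(q_u\beta)^{t-1}n$, $\ 0$ and $\sum_{l=0}^tq_x^l(q_u\beta)^{t-l}n$.

In every row, the vectors in Lemma 5 have the form
$$r^\pm=\alpha_\pm n-\alpha'Hn,\qquad 1\le\alpha'\le\theta,\tag{6}$$
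where $\alpha_\pm$ do not depend on $H$. Put $\Phi^0=\frac12(\alpha_+^2/k_++\alpha_-^2/k_-)$. Lemma 5, applied on $\operatorname{ran}Q$ with $H=0$, shows that the terms $t\ge1$ of $g^0_{ij}$ sum to $\Phi^0/D_Q$.

**Step 4 (closing the loop).** Let $\mathsf G_{ij}=p_iq_i\sup_ng_{ij}(n)$ and $N^i_T=\sum_{t\le T}\rho^{-2t}\mathbb E\|\zeta^i_t\|^2$. Every signal in (4) is its noiseless value plus fixed linear images of the noises. These summands are orthogonal in expectation. Hence, entrywise,
$$N_T\le b+\mathsf GN_T,\tag{7}$$
where $b$ is the contribution of the noiseless trajectory.

Suppose $\mathsf S_\pm,\mathsf D\succ0$ and $\mathsf G$ has spectral radius below one. Lemma 5 makes $b$ and the weighted energies of all impulse responses finite. By (7), $N_T$ is bounded. Orthogonality then gives $\sum_t\rho^{-2t}\mathbb E\|x_t\|^2<\infty$, so $\varrho\le\rho$.

If the diagonal entries of $\mathsf G$ are below one, its spectral radius is below one when
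$$\mathsf G_{xu}\mathsf G_{ux}<(1-\mathsf G_{xx})(1-\mathsf G_{uu}),\tag{8}$$
and above one when the reverse strict inequality holds.

**Step 5 (bounding the gains).** Let $0<\delta\le1/10$ and $a\le\delta^2$. Choose
$$\rho=1-\epsilon,\qquad \epsilon=\tfrac\delta8\min\{\gamma,\ \eta\mu,\ p_x/B^2\}.$$
Then $\mathsf D\succ0$ and $k_+\ge\gamma p_x/4$. Also $\rho^2-z\ge(1-\delta)(1-z)$ for each $z\in\{q_x^2,\ q_u^2\beta^2,\ q_xq_u\beta\}$. In particular $D_Q\ge(1-\delta)s$.

On $\operatorname{ran}P$, the operator $\mathsf S_+-H$ equals $-(\rho-\beta)\epsilon/\rho\ge-\gamma\epsilon$. Lemma 6 and the choice of $\epsilon$ give $\gamma\epsilon P\preceq\delta(k_+Q+H)$. Next, $\mathsf S_-+H$ dominates both $I$ and $k_-Q$, and $\delta I\succeq H/\delta$. Therefore
$$\mathsf S_+\succeq(1-\delta)(k_+Q+H)\succ0,\qquad \mathsf S_-\succeq(1-\delta)(k_-Q+H/\delta)\succ0 .$$
Insert (6) into $\langle r,\mathsf S^{-1}r\rangle=\sup_y\{2\langle r,y\rangle-\langle y,\mathsf Sy\rangle\}$, and maximize the $Q$ part and the $H$ part separately. Since $\langle n,Hn\rangle\le a$, the quantity $\Phi$ of Lemma 5 satisfies
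$$\Phi\le\frac{\Phi^0+\frac12(1+\delta)\theta^2a}{1-\delta}.$$
That lemma gives $D_Q\sum_{t\ge1}\rho^{-2t}\|Qy_t\|^2\le\Phi$. Hence
$$g_{ij}(n)\le\frac{g^0_{ij}}{1-\delta}+\mathcal E,\qquad \mathcal E=\frac{(1+\delta)\theta^2a}{2(1-\delta)^2s}.$$
Using $p_xq_x/(1-q_x^2)\le\frac12$, we obtain
$$\begin{aligned}
\mathsf G_{xx}&\le\frac1{2(1-\delta)^2}+p_x\mathcal E, &\qquad \mathsf G_{xu}&\le\frac1{(1-\delta)^4(1-q_u^2\beta^2)s}+p_x\mathcal E,\\
\mathsf G_{ux}&\le p_u\mathcal E, &\qquad \mathsf G_{uu}&\le\frac{p_uq_u\beta^2}{(1-\delta)^2(1-q_u^2\beta^2)}+p_u\mathcal E .
\end{aligned}\tag{9}$$
Here $p_i\mathcal E\le Ca$ and $p_uq_u\beta^2/(1-q_u^2\beta^2)\le\frac12$.

**Step 6 (Theorem 1(a)).** Take $\delta=1/10$ and $a\le c\min\{1,a_\circ\}$. For small $c$, both diagonal entries in (9) are at most $2/3$. Moreover,
$$\mathsf G_{xu}\mathsf G_{ux}\le\frac{Cp_ua}{\bar p\nu^2}\le\frac{2Ca}{a_\circ}<\frac19 .$$
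So (8) holds, and $\mathcal T\le1/\epsilon$. ∎

**Step 7 (first part of Theorem 2).** Since $a_\circ\ge\nu^2$, we have $\nu\to0$. Fix $\varepsilon>0$, let $a\le(1-\varepsilon)a_\circ$, and take $\delta=\sqrt{a_\circ}$. Uniformly over instances, (9) gives the entrywise bound
$$\mathsf G\le\begin{pmatrix}\frac12+o(1)&\frac{1+o(1)}{2\bar p\nu}\\[4pt] \frac{(1+o(1))\,p_ua}{2\nu}&\frac{p_u}{2\bar p}+o(1)\end{pmatrix}.\tag{10}$$
Now
$$\frac12\Big(1-\frac{p_u}{2\bar p}\Big)=\frac{p_ua_\circ}{4\bar p\nu^2}\ge\frac14 .$$
For the matrix in (10), the left side of (8) divided by the right side is therefore $(1+o(1))\,a/a_\circ$. This is eventually below one. ∎

## B Lower Bounds (Theorem 1(b,c) and the Second Part of Theorem 2)

**Step 1 (the instance).** Let $d=1$ and fix a rational $\phi\in(0,1)$. A fraction $\phi$ of the workers have curvature $h/(\eta\gamma)$, where $0<h\le a$. The others have $f_m=0$. Assumption 2 holds with $B^2=1/\phi$.

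Let $b_1$ and $b_0$ be the normalized indicators of these two groups. The dynamics stay in the plane they span. On this plane,
$$H=h\,b_1b_1^{\top},\qquad Q=nn^\top,\qquad n=\sqrt{1-\phi}\,b_1-\sqrt\phi\,b_0 .$$
In Steps 2–4 we assume $p_u>0$ and $\nu^2\le h\le1$.

**Step 2 (a divergence criterion).** Every noise is a multiple of $n$. Define $\mathsf G_{ij}=p_iq_ig_{ij}(n)$ with this $n$. Then (7) becomes the equality $N_\infty=b+\mathsf GN_\infty$ in $[0,\infty]^2$. For $x_0\neq0$ we have $b\ne0$, because $w_1=-QHx_0\neq0$.

Suppose that at $\rho=1$ the matrix $\mathsf G$ has positive off-diagonal entries and spectral radius above one. By monotone convergence, the same holds for some $\rho>1$. Pairing the equality with a positive left Perron vector shows that $N_\infty$ is not finite. Since $\mathsf G_{xu}>0$, it follows that $N^x_\infty=\infty$.

An impulse $\zeta_t^x=n$ changes $Px_{t+1}$ by $-PHn\ne0$. Orthogonality gives $\sum_t\rho^{-2t}\mathbb E\|Px_t\|^2=\infty$. Thus $\varrho\ge\rho>1$.

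**Step 3 (the gains are large).** Take $\rho=1$. Then $\mathsf D=D_QQ+\gamma P$ with $D_Q=\theta s\le\theta\nu$. Lemmas 5 and 7 give
$$\Phi\le(\theta\nu+C_\phi\gamma)\sum_{t\ge1}\|Qy_t\|^2+C_\phi\frac{\gamma}{\sqrt h}\,\Phi .$$
Rearranging,
$$\sum_{t\ge1}\|Qy_t\|^2\ge\frac{\Lambda\Phi}{\nu},\qquad \Lambda=\frac{1-C_\phi\gamma/\sqrt h}{\theta+C_\phi\gamma/\nu}.\tag{11}$$
We only use this when $\Lambda>0$.

We have $\mathsf S_+=k_+nn^\top+hb_1b_1^\top$, where $n$ and $b_1$ are linearly independent. Also $Hn=h\sqrt{1-\phi}\,b_1$. So (6) gives exactly
$$\langle r^+,\mathsf S_+^{-1}r^+\rangle=\frac{\alpha_+^2}{k_+}+\alpha'^2(1-\phi)h .$$
For $g_{xu}$ we have $\alpha_+\ge1$, and $k_+\le\theta p_x\bar p$. For $g_{ux}$ we have $\alpha'\ge1$. Hence
$$\mathsf G_{xu}\ge\frac{q_x\Lambda}{2\theta\bar p\nu},\qquad \mathsf G_{ux}\ge\frac{q_u\Lambda\,p_u(1-\phi)h}{2\nu}.\tag{12}$$
For the diagonal entries, $\mathsf S_-\preceq k_-I$ and $|\alpha_-|\le C$ give $\langle r^-,\mathsf S_-^{-1}r^-\rangle\ge\alpha_-^2/k_--Ch$. Thus $\Phi\ge\Phi^0-Ch$, and
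$$\mathsf G_{ii}\ge\frac{\Lambda D_Q}{\nu}\,p_iq_ig^0_{ii}-Ch.\tag{13}$$

**Step 4 (Theorem 1(b) and the second part of Theorem 2).** Suppose $C'_\phi a_\circ\le h\le1$, with $C'_\phi$ large. Since $a_\circ\ge\nu^2\ge\gamma^2$, the factor $\Lambda$ is at least a positive constant depending only on $\phi$. Since $a_\circ\ge\nu^2\bar p/p_u$, (12) gives $\mathsf G_{xu}\mathsf G_{ux}>1$. By Step 2,
$$C'_\phi\,a_\circ\le h\le1\quad\Longrightarrow\quad\text{the instance diverges.}\tag{14}$$

For Theorem 1(b), fix a rational $\phi\in[\max\{\frac12,B^{-2}\},1)$ and take $C_B>4\max\{1,C'_\phi\}$. If $a>4$, identical workers with curvature $L$ diverge by Lemma 8. If $a\le4$, the hypothesis forces $a\ge C_Ba_\circ$, and (14) applies with $h=a/4$. That instance has mean curvature $\phi L/4\ge L/8\ge\mu$.

For Theorem 2, fix $\varepsilon>0$ and then a rational $\phi$ with $(1+\varepsilon)(1-\phi)>1$. Take $h=a=(1+\varepsilon)a_\circ$. Since $\gamma/\sqrt h\le\gamma/\nu\to0$, we have $\Lambda\to1$. By (12) and (13), $\mathsf G$ is entrywise at least a matrix of the form (10), with $(1-\phi)h$ in place of $a$. For that matrix, the ratio of the two sides of (8) tends to $(1+\varepsilon)(1-\phi)>1$. So the instance eventually diverges. ∎

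**Step 5 (Theorem 1(c)).** Identical workers with curvature $\mu$ give the first two bounds, by Lemma 8.

For the third, use the instance of Step 1 with $h=a$ and $\phi$ as for Theorem 1(b). Let $y_t$ be the expectation of $x_t$ given that no parameter sync has occurred. It solves (5) with $X=I$ and $y_{-1}=y_0=x_0\neq0$. Since $Hb_0=0$, the quantity $\langle b_0,U^{-1}y_t-\beta y_{t-1}\rangle$ is constant and equal to $\gamma\langle b_0,x_0\rangle\ne0$. So $y_t\not\to0$.

If $Py_t\to0$, applying $P$ to (5) would give $\langle b_1,y_t\rangle\to0$, and hence $y_t\to0$. So $Py_t\not\to0$. Jensen's inequality gives $\mathbb E\|Px_t\|^2\ge q_x^t\|Py_t\|^2$. Therefore $\varrho\ge\sqrt{q_x}\ge1-p_x$. ∎

**Step 6 (periodic averaging can behave differently).** Take $\phi=\frac12$, $h=1$ and $K_x=K_u=K=\lceil\gamma^{-2}\rceil$, and let $\gamma\to0$. Then $a_\circ\sim2\gamma$, so (2) diverges by (14).

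Now average both states exactly every $K$ steps. The common pair $(x,v)$ is multiplied in each round by
$$\tfrac12(W_0^K+W_1^K),\qquad W_h=\begin{pmatrix}1-h&\beta\\-h&\beta\end{pmatrix}.$$
The matrix $W_0^K$ is upper triangular, with diagonal $(1,\beta^K)$ and remaining entry at most $1/\gamma$. The eigenvalues of $W_1$ have modulus $\sqrt\beta$ and arguments tending to $\pm\pi/3$, so $W_1^K=O(\beta^{K/2})$. The round matrix therefore has trace tending to $\frac12$ and determinant $O(\beta^{K/2}/\gamma)\to0$. Its spectral radius tends to $\frac12$, so the periodic method converges.

## C Tuning (Corollary 3 and Theorem 4)

If $\mathcal T<\infty$, Theorem 1(b,c) gives
$$a<C_B\min\{1,a_\circ\},\qquad \mathcal T\ge\max\Big\{\frac1\gamma,\frac{\gamma\kappa}{2a}\Big\}\ge\sqrt{\frac{\kappa}{2a}} .\tag{15}$$

**Proof of Corollary 3.** For $\beta\ge3/4$ we have $1/\tau_{0.5}\in[\gamma,2\gamma]$.

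(i) At $p_u=1/\tau_{0.5}$ we have $a_\circ\le3(p_x+3\gamma)^2\le27(p_x+\gamma)^2$. For every $p_u$ we have $a_\circ\ge(p_x+\gamma)^2$.

(ii) Here $a_\circ\le75\gamma^2$, so $\eta_\star\le75\gamma/L$. Also $\psi\le4/\gamma^2$, so $\eta_0\ge\gamma/(48BL)$. Apply Theorem 1(b).

(iii) Here $\gamma\le p_u\le p_x$, so $a_\circ\le27p_x^2$. Apply (15). ∎

**Proof of Theorem 4.** *Lower bound.* The terms $K_x$ and $\sqrt\kappa$ come from Theorem 1(c) and (15). This settles $K_u=\infty$.

For finite $K_u$, we have $\nu\le\gamma+2/K$. Also $\gamma^2\le K^{-2}+\gamma^3K_u$, because $\gamma K>1$ implies $\gamma K_u>1$. Therefore
$$a_\circ\le C\max\{K^{-2},\ \gamma K_uK^{-2},\ \gamma^3K_u\}.$$
We apply (15) according to which entry is largest.

- If $a=O_B(K^{-2})$, then $\mathcal T=\Omega_B(K\sqrt\kappa)$.
- If $a=O_B(\gamma K_u/K^2)$, then $\mathcal T=\Omega_B(\kappa K^2/K_u)$.
- Otherwise $a=O_B(\min\{1,\gamma^3K_u\})=O_B(\gamma K_u^{1/3})$, and $\mathcal T=\Omega_B(\kappa/K_u^{1/3})$.

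*Upper bound.* With $\eta=c\eta_\star$, Theorem 1(a) gives
$$\mathcal T=O\Big(\frac1\gamma+\frac{\gamma\kappa}{\min\{1,a_\circ\}}+B^2K_x\Big).$$
Since $a_\circ\ge K^{-2}$, the choice $\gamma=1/(K\sqrt\kappa)$ yields $\mathcal T=O_B(K\sqrt\kappa+K_x)$. The choice
$$\gamma=\max\big\{\kappa^{-1/2},\ \min\{K^2/K_u,\ K_u^{-1/3}\}\big\}$$
makes $a_\circ\ge\max\{\gamma K_u/K^2,\gamma^3K_u\}\ge1$. It yields $\mathcal T=O_B(\sqrt\kappa+\gamma\kappa+K_x)$. The better of the two choices matches the lower bound. ∎

## D Key Lemmas

**Lemma 5 (Energy identity).** *Let $\mathsf E,\mathsf F$ be symmetric, and let $\mathsf Ey_{t+1}-\mathsf Fy_t+\beta y_{t-1}=0$ for $t\ge1$. Suppose that*
$$\mathsf S_\pm=\rho\mathsf E+(\beta/\rho)I\mp\mathsf F\qquad\text{and}\qquad\mathsf D=\rho\mathsf E-(\beta/\rho)I$$
*are positive definite. With $r^\pm=\mathsf Ey_1\mp(\beta/\rho)y_0$,*
$$\sum_{t\ge1}\rho^{-2t}\langle y_t,\mathsf Dy_t\rangle=\Phi:=\tfrac12\langle r^+,\mathsf S_+^{-1}r^+\rangle+\tfrac12\langle r^-,\mathsf S_-^{-1}r^-\rangle .$$

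*Proof.* Replacing $(y_t,\mathsf E,\beta)$ by $(\rho^{-t}y_t,\rho\mathsf E,\beta/\rho)$ reduces the claim to $\rho=1$. Let $r_t^\pm=\mathsf Ey_t\mp\beta y_{t-1}$, and define $\Phi_t$ from these vectors as above. The recurrence gives $r^\pm_{t+1}=\pm(r_t^\pm-\mathsf S_\pm y_t)$. Hence
$$\Phi_{t+1}-\Phi_t=-\langle r_t^++r_t^-,y_t\rangle+\tfrac12\langle y_t,(\mathsf S_++\mathsf S_-)y_t\rangle=-\langle y_t,\mathsf Dy_t\rangle .$$
Since $\Phi_t\ge0$ and $\mathsf D\succ0$, the sequence $y_t$ is square summable. So $\Phi_t\to0$, and the sum telescopes. ∎

**Lemma 6.** *Under Assumptions 1 and 2, $P\preceq\frac{2}{\eta\gamma\mu}H+2B^2Q$.*

*Proof.* Let $\bar H$ be $PHP$ restricted to $\operatorname{ran}P$. For every $y$,
$$Py=\bar H^{-1}PHy-\bar H^{-1}PHQy .$$
We have $\|\bar H^{-1}PH^{1/2}\|^2=\|\bar H^{-1}\|\le1/(\eta\gamma\mu)$. Assumption 2 gives $\|\bar H^{-1}PH\|=\|HP\bar H^{-1}\|\le B$. Thus $\|Py\|\le\|H^{1/2}y\|/\sqrt{\eta\gamma\mu}+B\|Qy\|$, and squaring finishes the proof. ∎

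**Lemma 7.** *Consider the instance of Appendix B with $\nu^2\le h\le1$ and $\rho=1$. Every solution of (5) in the plane of $b_0,b_1$ satisfies*
$$\sum_{t\ge1}\|y_t\|^2\le C_\phi\Big(\sum_{t\ge1}\|Qy_t\|^2+\frac{\Phi}{\sqrt h}\Big).$$

*Proof.* Lemma 5 applies, so $Y(z)=\sum_{t\ge1}y_tz^{t-1}$ is square integrable on $|z|=1$. By the recurrence,
$$(\mathsf E-\mathsf Fz+\beta z^2I)\,Y(z)=R(z):=\tfrac{1+z}2r^++\tfrac{1-z}2r^- .$$
The operator on the left equals $\chi I+zH+\Gamma Q$, where
$$\chi=(1-z)(1-\beta z),\qquad \Gamma=(1/q_x-z)(1/q_u-\beta z)-\chi .$$
Put $\Delta=h+|1-z|^2$. On the unit circle, three estimates hold.

- Since $\nu^2\le h$, we have $|\Gamma|\le C\nu(|1-z|+\nu)\le C\Delta$.
- Since $\|\mathsf S_+\|\le5h$ and $\|\mathsf S_-\|\le9$, we have $\|r^+\|^2\le10h\Phi$ and $\|r^-\|^2\le18\Phi$. So $\|R\|^2\le C\Delta\Phi$.
- Since $|\chi|\ge|1-z|^2/2$ and $|\chi|+|\chi+zh|\ge h$, we have $\max\{|\chi|,|\chi+zh|\}\ge\Delta/4$.

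The vectors $b_0$ and $b_1$ are eigenvectors of $\chi I+zH$, with eigenvalues $\chi$ and $\chi+zh$. So at each $z$ some $i\in\{0,1\}$ satisfies
$$|\langle b_i,Y\rangle|\le C\|QY\|+4\|R\|/\Delta .$$
Both $(n,b_0)$ and $(n,b_1)$ are bases of the plane, with conditioning that depends only on $\phi$. Since $\|QY\|=|\langle n,Y\rangle|$, we get
$$\|Y\|^2\le C_\phi\big(\|QY\|^2+\Phi/\Delta\big).$$
The mean of $1/\Delta$ over the circle is $1/\sqrt{h(h+4)}$. Parseval's identity finishes the proof. ∎

**Lemma 8 (Identical workers).** *Suppose $H=hI$ with $h>0$. If $h>4$, then $\varrho>1$. In all cases, $1-\varrho\le\min\{\gamma,\,2h/\gamma\}$.*

*Proof.* Averaging has no effect, so the iterates follow heavy ball with $x_{-1}=x_0$. The characteristic roots satisfy $z_1z_2=\beta$ and $(1-z_1)(1-z_2)=h$. Neither root equals one, so the initial state is not an eigenvector and $\varrho=\max_i|z_i|$. This gives $\varrho\ge\sqrt\beta\ge1-\gamma$, and $\varrho>1$ when $h>4$.

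If $\varrho\le1$, then $\gamma=|1-z_1z_2|\le|1-z_1|+|1-z_2|$. So one of the factors $|1-z_i|$ is at least $\gamma/2$. The other is at most $2h/\gamma$, and it is at least $1-\varrho$. ∎
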